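# Extracting equitable partitions without storing the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarsest equitable partition of a network can be extracted without storing the network, by consulting it once for each step of the Weisfeiler–Lehman algorithm. We ask whether any method can avoid this sequential process, and consider two settings. First, the edges of an $n$-node graph are divided between two observers who exchange $r$ messages. We show that $\tilde\Theta(n^2/r)$ bits are necessary and sufficient for every $1\le r\le n$. Second, the edges arrive in a stream. We show that near-linear memory forces $\tilde\Omega(\sqrt n)$ passes, and that detecting an equitable partition with at most $k\le\sqrt n$ classes then takes $\tilde\Theta(k)$ passes. The lower bounds hold for all randomized algorithms, on simple undirected graphs. Our main tool is an undirected memory that stores $t^2$ arbitrary bits on $\tilde O(t)$ nodes and that color refinement can read one row at a time.

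**Index terms:** equitable partitions, Weisfeiler–Lehman algorithm, graph streams, communication complexity, fractional isomorphism

## 1. Introduction

A large network is easier to understand once nodes that play the same role have been grouped together. Equitable partitions (EPs) make this idea exact: two nodes of one class have equally many neighbors in every class. EPs describe patterns of cluster synchronization [2], compress linear programs [3], and delimit what message-passing neural networks can distinguish [4]. The coarsest EP (cEP) is computed by the Weisfeiler–Lehman (WL) algorithm, also called color refinement.

Scholkemper and Schaub [1] showed that the cEP can be extracted without seeing the edges. Their blindWL algorithm only multiplies signals by the adjacency matrix. With random signals, one product and $O(n\log n)$ bits of memory suffice for each refinement step. However, every input depends on the preceding output, and a cEP with $k$ classes may take $k$ steps.

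One might hope that a better summary of the graph, linear or not, would allow many steps to be taken at once. Connected components, for instance, can be found in one pass over the edges, however long breadth-first search would take. This leads to our question: *How often must an observer who cannot store a network consult it in order to detect an EP?*

**Related work.** Color refinement through matrix products is studied in [1, 5, 6], and matrix-vector queries in general in [7]. Lower bounds are known for the number of WL iterations [8] and for the running time of partition-refinement algorithms [9]. These do not constrain algorithms that work differently. Grohe [10] proved P-completeness by simulating circuits with one-way gadgets. That simulation spends nodes on every wire, so it produces sparse graphs, which fit into near-linear memory.

Most polynomial pass lower bounds for graph streams concern problems that require much communication regardless of the number of messages. Assadi, Chen and Khanna [11] used limited interaction to prove $\tilde\Omega(n^{1/5})$ bounds, including one for the lexicographically first maximal independent set. Assadi et al. [12] proved $\tilde\Omega(n^{1/3})$ for cores and degeneracy. To our knowledge, this is the largest earlier bound for a graph problem with near-linear communication complexity.

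**Contributions and outline.** We first show how color refinement can look up and process the rows of a dense table (Section 3). We then determine the trade-off between messages and communication for the cEP, up to logarithmic factors (Section 4). The lower bound combines our construction with pointer chasing [13] and the lifting theorem of Chattopadhyay et al. [14]. Finally, we obtain the $\tilde\Omega(\sqrt n)$ pass bound and show that the adaptivity of blindWL is essentially optimal for up to $\sqrt n$ classes (Section 5). All proofs are in the appendix.

## 2. Notation

**Graphs.** Graphs are simple, undirected and uncolored. They have $n$ nodes, with $n$ sufficiently large, and adjacency matrix $A$. Logarithms are binary. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Randomized algorithms must be correct with probability at least $2/3$ on every input.

**Matrices.** Coordinates are numbered from $0$. We write $e_j$ for a unit vector, $\mathbf 1$ for an all-ones vector, $|x|$ for the entrywise absolute value, and $x\circ x'$ for the entrywise product. For $t$ a power of two, we identify $\{0,\dots,t-1\}$ with $\mathbb F_2^{\log t}$. The Hadamard matrix $S_t=((-1)^{\langle j,l\rangle})_{j,l}$ is symmetric and satisfies $S_t^2=tI$.

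**Equitable partitions.** WL starts from the one-class partition $\mathcal C_0$. It obtains $\mathcal C_{h+1}$ by splitting each class of $\mathcal C_h$ according to the numbers of neighbors in the classes of $\mathcal C_h$. The process ends at the cEP, which every EP refines. The *quotient matrix* of an EP lists the neighbor counts between its classes. Two graphs are *fractionally isomorphic* exactly when their cEPs have the same class sizes and quotient matrix, up to relabeling [15].

Our lower bounds apply to each of three *decision tasks*, all of which are answered by the cEP and its quotient:

1. Do two specified nodes lie in the same class of the cEP?
2. Is the graph fractionally isomorphic to a specified graph?
3. Does the graph have an EP with at most a specified number of classes?

## 3. Equitable partitions and singular vectors

An EP gives rise to block-constant eigenvectors. Here we go in the other direction and assemble EPs from singular vectors with entries in $\{0,\pm1\}$.

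**Registers and links.** A *register* of width $m$ consists of the $2m$ vertices $(l,\epsilon)$ with $0\le l<m$ and $\epsilon=\pm1$. We assign it a *content* $x\in\{0,\pm1\}^m$ and give $(l,\epsilon)$ the *value* $\epsilon x_l$. The register thus has at most three *value classes*.

A *link* from a register with content $x$ to one with content $y$ is specified by an integer matrix $M$ with entries in $[-4,4]$. It puts a weight between each vertex $(l,\epsilon)$ of the first register and each vertex $(l',\delta)$ of the second. There are two kinds.

- A *linear link* has weights $\epsilon\delta M_{l'l}$. It is *valid* if, for some $\lambda\ne0$ and some $\mu$,
$$Mx=\lambda y,\qquad M^\top y=\mu x.$$
- A *support link* has weights $\delta M_{l'l}$. It is *valid* if, for some $\lambda\ne0$ and some $\mu$,
$$M\mathbf 1=0,\qquad M|x|=\lambda y,\qquad M^\top y=\mu(2|x|-\mathbf 1).$$

A *chain* is a sequence of registers $R_0,\dots,R_K$, each linked to the next, where $R_0$ has width one and content $1$. We turn it into a simple graph as follows.

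Replace every vertex by nine copies indexed by $\mathbb Z_9$. For a pair of weight $\omega$, join copy $a$ in the earlier register to copies $a+1,\dots,a+5+\omega$ in the later one. Next, add a path of *hubs* $g_{-1},g_0,\dots,g_K$. Join $g_{-1}$ and $g_0$ to the copies of the negative and the positive vertex of $R_0$, respectively. For $i\ge1$, join $g_i$ to all of $R_i$. Finally, attach two leaves to $g_{-1}$ and one leaf to every other hub.

This graph depends only on the links. The contents describe what WL will find in it.

**Proposition 1.** *(a) If the first $i$ links are valid, then every register, and every value class of $R_0,\dots,R_i$, is a union of classes of the cEP.*

*(b) If all links are valid, the cEP consists of the value classes, the individual hubs, and the set of leaves of each hub. Its class sizes and quotient are determined by the widths, the support sizes of the contents, and the kinds and constants $\lambda,\mu$ of the links.*

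**An undirected memory.** We would like to store a table $T$ in a linear link $M=T^\top$, so that the address $e_j$ produces row $j$. The obstacle is that edges act in both directions. Once row $j$ has been read, it splits every address whose row is not orthogonal to it. Such a link can therefore hold only orthogonal rows.

We resolve this by storing the data in the *supports* of the rows and using the *signs* to make the rows orthogonal. A support link then discards the signs.

**Proposition 2.** *Let $t\ge64$ be a power of two, $b=t\log t$ and $w=7b$. There are a length $w'=O(t\log^2t)$, with $w'>w$, and a map $\Phi:\{0,1\}^w\to\{0,1\}^b$ with the following properties.*

*(a) $\Phi$ has a Boolean circuit of fan-in two, size $t\log^{O(1)}t$ and depth $\log^{O(1)}t$.*

*(b) For all $d_0,\dots,d_{t-1}\in\{0,1\}^b$ there is a $T\in\{0,\pm1\}^{t\times w'}$ such that*
$$TT^\top=wI\qquad\text{and}\qquad\Phi(|T_{j,0}|,\dots,|T_{j,w-1}|)=d_j\quad\text{for all }j.$$

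**Computing on a row.** A second obstacle arises when the row is processed. An ordinary circuit distinguishes its input wires. This distinction would travel backwards and split the memory. We therefore need circuits whose wires remain indistinguishable except by their values.

A *layer* on an even number $W$ of wires groups the wires into pairs. It applies to each pair an arbitrary map $\{\pm1\}^2\to\{\pm1\}^2$, which may differ between pairs.

**Proposition 3.** *For every layer $F$ there is a sequence of seven links, between registers of width $O(W)$, that leads validly from $(\mathbf 1_W,a)$ to $(\mathbf 1_W,F(a))$ for every $a\in\{\pm1\}^W$. Two links lead validly from $(\mathbf 1_W,a)$ to $a$. The support sizes and link constants do not depend on $a$.*

## 4. Scenario I: Two observers, few messages

Alice and Bob hold disjoint parts of the edge set, so that $A=A_1+A_2$. They share random bits and have unlimited computing power. They exchange at most $r$ messages, after which Bob answers. One query of blindWL can be evaluated with two messages of $O(n\log n)$ bits, but a protocol may use arbitrary functions of the edges.

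**Theorem 1.** *Let $1\le r\le n$. The cEP can be computed with at most $r$ messages and $O(n^2\log^3n/r)$ bits in total. Conversely, each of the three decision tasks requires $\tilde\Omega(n^2/r)$ bits if at most $r$ messages are used.*

**The protocol.** We combine Hopcroft's halving argument [16] with the three-term recurrence of Lanczos [17]. Work modulo a prime $P\in[n^3,2n^3]$. Let $U_h$ be the space of vectors that are constant on the classes of $\mathcal C_h$, and put $U_{-1}=U_{-2}=0$.

Let $\mathcal Y_h(e)$ consist of the vectors in $U_{h-2}^\perp$ that differ from a vector of $U_{h-2}$ in at most $e$ entries. Let $B_e$ be a shared, uniformly random $(2e+1)\times n$ matrix.

> **Algorithm 1: SketchWL with parameter $m$**
>
> 1. Alice sends $B_mA_1$, and Bob forms $B_mA$. Set $h=0$.
> 2. Using shared randomness, draw $x_h$ uniformly from $U_h\cap U_{h-1}^\perp$. Set $e=m$.
> 3. Bob searches $\mathcal Y_h(e)$ for a $y$ with $B_ey=B_eAx_h$.
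> 4. If there is none, double $e$. Bob reports all refinements not yet reported, and Alice returns $B_eA_1x_h$. Go to step 3.
> 5. Split the classes according to the entries of $y$. Stop if nothing splits. Otherwise increase $h$ and go to step 2.

Steps that change the partition only slightly are decoded from the first message. Only the few large changes require interaction.

**The hard instances.** We reduce from the following problem, which we call $\mathrm{Chase}(L,t)$. For every $1\le i\le L$ and $0\le j<t$, Alice holds $X_{ij}$ and Bob holds $Y_{ij}$. Each is a list of $\log t$ vectors in $\mathbb F_2^t$. The $\log t$ inner products of corresponding vectors spell an address $\pi_i(j)$. The answer is
$$z=\pi_L(\cdots\pi_1(0)\cdots)\bmod 2.$$

**Proposition 4.** *There is an $\ell=\log^{O(1)}n$ with the following property. Let $t\ge64$ be a power of two with $Lt\ell\le n/2$. Without communicating, Alice and Bob can turn an instance of $\mathrm{Chase}(L,t)$ into the two parts of an $n$-node graph such that:*

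- *If $z=0$, the cEP has at most $L\ell$ classes, and its class sizes and quotient do not depend on the instance.*
- *If $z=1$, the cEP has at least $n/40$ classes.*
- *Two fixed nodes share a class if and only if $z=0$.*

## 5. Scenario II: One observer, little memory

Now a single observer reads the edges in an arbitrary fixed order and may make $p$ passes. Each edge appears once per pass, and there are no deletions. An algorithm is *semi-streaming* if it uses $\tilde O(n)$ bits of memory.

**Theorem 2.** *(a) For $p\le\sqrt n$, every $p$-pass algorithm for any of the three decision tasks needs $\tilde\Omega(n^2/p^2)$ bits of memory. The same holds for distinguishing a cEP with $\tilde O(p)$ classes from one with at least $n/40$ classes. In particular, semi-streaming algorithms need $\tilde\Omega(\sqrt n)$ passes.*

*(b) For every $1\le k\le\sqrt n$, the number of semi-streaming passes needed to decide whether a graph has an EP with at most $k$ classes is $\tilde\Theta(k)$.*

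Thus an observer limited to polylogarithmically many passes needs essentially enough memory to store the graph. This is so even to tell a network with very few roles from one with linearly many.

Our analysis of $\mathrm{Chase}$ also settles, up to logarithmic factors, the independent set problem studied in [11].

**Corollary 1.** *For $p\le\sqrt n$, computing the lexicographically first maximal independent set in $p$ passes takes $\tilde\Theta(n^2/p^2)$ bits. Its semi-streaming pass complexity is $\tilde\Theta(\sqrt n)$.*

## 6. Conclusion

For up to $\sqrt n$ classes, no algorithm with near-linear memory needs substantially fewer passes than the WL algorithm in the worst case. For two observers, we determined the whole trade-off between interaction and communication.

For more than $\sqrt n$ classes, the semi-streaming pass complexity remains between $\tilde\Omega(\sqrt n)$ and $O(n)$. The usual two-party reduction cannot close this gap, since Theorem 1 gives a protocol with $\sqrt n$ messages and $\tilde O(n^{3/2})$ bits in total.

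## References

[1] M. Scholkemper and M. T. Schaub, "Blind extraction of equitable partitions from graph signals," ICASSP, 2022. arXiv:2203.05407.

[2] M. T. Schaub et al., "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, 2016.

[3] M. Grohe, K. Kersting, M. Mladenov and E. Selman, "Dimension reduction via colour refinement," ESA, 2014.

[4] C. Morris et al., "Weisfeiler and Leman go machine learning: The story so far," arXiv:2112.09992.

[5] K. Kersting, M. Mladenov, R. Garnett and M. Grohe, "Power iterated color refinement," AAAI, 2014.

[6] F. Biondi, M. Tribastone and M. Tschaikowski, "Scaling Weisfeiler–Leman expressiveness analysis to massive graphs with GPUs," arXiv:2607.02603.

[7] X. Sun, D. P. Woodruff, G. Yang and J. Zhang, "Querying a matrix through matrix-vector products," ICALP, 2019.

[8] S. Kiefer and B. D. McKay, "The iteration number of colour refinement," ICALP, 2020.

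[9] C. Berkholz, P. Bonsma and M. Grohe, "Tight lower and upper bounds for the complexity of canonical colour refinement," *Theory Comput. Syst.*, 2017.

[10] M. Grohe, "Equivalence in finite-variable logics is complete for polynomial time," *Combinatorica*, 1999.

[11] S. Assadi, Y. Chen and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," STOC, 2019.

[12] S. Assadi, P. Ghosh, B. Loff, P. Mittal and S. Mukhopadhyay, "Polynomial pass semi-streaming lower bounds for k-cores and degeneracy," CCC, 2024.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[14] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," *SIAM J. Comput.*, 2021.

[15] M. Ramana, E. Scheinerman and D. Ullman, "Fractional isomorphism of graphs," *Discrete Math.*, 1994.

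[16] J. Hopcroft, "An n log n algorithm for minimizing states in a finite automaton," in *Theory of Machines and Computations*, 1971.

[17] C. Lanczos, "An iteration method for the solution of the eigenvalue problem of linear differential and integral operators," *J. Res. Nat. Bur. Standards*, 1950.

[18] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, 1981.

[19] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[20] D. G. Cantor and E. Kaltofen, "On fast multiplication of polynomials over arbitrary algebras," *Acta Inform.*, 1991.

## 7. Appendix

### 7.1. Proof of Proposition 1

Consider a valid link with contents $x,y$. Let $v$ be a vertex of one of its registers and $C$ a value class of the other. Each copy of $v$ has $5|C|+\omega(v,C)$ neighbors among the copies of $C$, where $\omega(v,C)$ is the total weight between $v$ and $C$. These totals are as follows.

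| Link | $v$ | $C$ of value $\pm1$ | $C$ of value $0$ |
|---|---|---|---|
| linear | $(l',\delta)$ | $\pm\delta(Mx)_{l'}=\pm\lambda\delta y_{l'}$ | $0$ |
| linear | $(l,\epsilon)$ | $\pm\epsilon(M^\top y)_l=\pm\mu\epsilon x_l$ | $0$ |
| support | $(l',\delta)$ | $\delta(M\lvert x\rvert)_{l'}=\lambda\delta y_{l'}$ | $2\delta(M(\mathbf 1-\lvert x\rvert))_{l'}=-2\lambda\delta y_{l'}$ |
| support | $(l,\epsilon)$ | $\pm(M^\top y)_l=\pm\mu(2\lvert x_l\rvert-1)$ | $0$ |

(a) Call a set *visible* if it is a union of classes of the cEP. Visible sets are closed under Boolean operations. The nodes with a given number of neighbors in a visible set also form a visible set.

The leaves are exactly the nodes of degree one, so the set of leaves and the set of hubs are visible. Only $g_{-1}$ has two leaves. Induction along the path of hubs shows that each hub is visible on its own. Hence so are the leaves of each hub, all registers, and both value classes of $R_0$.

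Suppose that the class of value $+1$ in one register is visible and that the next link is valid. By the table and $\lambda\neq0$, the number of neighbors in this class determines the value of each node in the next register. Induction gives (a).

(b) Every entry of the table depends on $v$ only through its value. The stated partition is therefore equitable, with parameters determined as claimed. All its classes are visible, so it is the cEP. ∎

### 7.2. Proof of Proposition 2

We use pigeonhole differences, as in the partial coloring method [18], and the extractor property of bilinear forms [19]. For $u\in\mathbb F_2^{3b}$ and $v\in\mathbb F_2^{4b}$, define
$$\Phi(u,v)_i=\sum_{l<3b}u_lv_{l+i},\qquad 0\le i<b.$$
These are coefficients of a product of two polynomials over $\mathbb F_2$. Fast polynomial multiplication [20] gives (a).

**Claim.** *If $F\subseteq\mathbb F_2^w$ has density $\rho\ge2^{-2b}$, then $\Phi(\xi+\xi')$ takes every value as $\xi,\xi'$ range over $F$.*

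Let $0\ne c\in\mathbb F_2^b$. Then $\langle c,\Phi(u,v)\rangle=u^\top G_cv$, where the rows of $G_c$ are $3b$ distinct shifts of $c$. Their leading positions differ, so $G_c$ has rank $3b$. The Fourier coefficients of $f=(-1)^{\langle c,\Phi\rangle}$ therefore satisfy
$$|\hat f(\alpha,\beta)|=\left|\mathbb E_v\,\mathbf 1[G_cv=\alpha]\,(-1)^{\langle\beta,v\rangle}\right|\le2^{-3b}.$$
For independent uniform $\xi,\xi'\in F$, Parseval's identity gives
$$|\mathbb E f(\xi+\xi')|=\Big|\sum_\gamma\hat f(\gamma)\big(\mathbb E(-1)^{\langle\gamma,\xi\rangle}\big)^2\Big|\le2^{-3b}/\rho\le2^{-b}.$$
By Fourier inversion over $c$, each value of $\Phi(\xi+\xi')$ has probability at least $2^{-b}\big(1-(2^b-1)2^{-b}\big)>0$. This proves the claim.

We now choose mutually orthogonal $z_0,\dots,z_{t-1}\in\{0,\pm1\}^w$ in turn. Given the vectors before $z_j$, sort all $\xi\in\{0,1\}^w$ by their integer inner products with these vectors. Each inner product takes at most $w+1\le t^2$ values. Some fiber $F$ thus has density at least $t^{-2t}=2^{-2b}$.

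By the claim, there are $\xi,\xi'\in F$ whose sum modulo two is mapped to $d_j$. Put $z_j=\xi-\xi'$ over the integers. Then $z_j$ is orthogonal to its predecessors, and $\Phi(|z_j|)=d_j$.

It remains to equalize the norms. Let $q$ be the least power of two exceeding $w$. For $0\le i<\log q$, the matrix $I_{q/2^i}\otimes S_{2^i}$ has orthogonal rows, each with $2^i$ nonzero entries. For each $i$, append row $j$ of this matrix to $z_j$ if bit $i$ of $w-\|z_j\|^2$ is one. Otherwise append $q$ zeros. The resulting rows are orthogonal, have squared norm $w$, and have length $w'=w+q\log q$. ∎

### 7.3. Proof of Proposition 3

If $M^\top M$ is a scalar matrix, then $Mx=\lambda y$ with $\lambda\ne0$ already makes a linear link valid.

*Products.* Let $x,x'\in\{\pm1\}^m$. The linear link with matrix $\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ leads from $(x,x')$ to
$$u=\tfrac12(x+x',\,x-x').$$
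Follow it by the support link $M=[I,-I]$, and put $y=x\circ x'$. This link is valid, because
$$M\mathbf 1=0,\qquad M|u|=y,\qquad M^\top y=(y,-y)=2|u|-\mathbf 1.$$
Two links therefore lead from $(x,x')$ to $x\circ x'$. In particular, they lead from $(\mathbf 1_W,a)$ to $a$.

*One pair of wires.* Suppose the layer maps $(\alpha,\beta)$ to $(f,g)=(f(\alpha,\beta),g(\alpha,\beta))$. Together with two of the constant coordinates, the pair has content $(1,\alpha,1,\beta)$.

1. Copy each coordinate twice, obtaining $\big((1,1,1,\alpha),(1,\alpha,\beta,\beta)\big)$. This is a linear link with $M^\top M=2I$.

2. Take the product, obtaining $v=v_{\alpha\beta}=(1,\alpha,\beta,\alpha\beta)$.

3. The four vectors $v_{\alpha\beta}$ are orthogonal. For $\varphi:\{\pm1\}^2\to\{\pm1\}$, set
$$D_\varphi=\sum_{\alpha',\beta'}\varphi(\alpha',\beta')\,v_{\alpha'\beta'}v_{\alpha'\beta'}^\top.$$
This symmetric integer matrix has entries in $[-4,4]$. It satisfies $D_\varphi^2=16I$ and $D_\varphi v=4\varphi(\alpha,\beta)v$. Stacking $D_1,D_1,D_1,D_1,D_1,D_f,D_1,D_g$ gives a linear link with $M^\top M=128I$. It leads to $\big((v,v,v,v),(v,fv,v,gv)\big)$.

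4. Take the product, obtaining $(\mathbf 1_4,f\mathbf 1_4,\mathbf 1_4,g\mathbf 1_4)$.

5. Sum each group of four coordinates. This linear link leads to $(1,f,1,g)$, with $\lambda=4$ and $\mu=1$.

We used seven links. Their constants and the support sizes depend neither on $\alpha,\beta$ nor on $f,g$. Their direct sums over all pairs are therefore valid as well. ∎

### 7.4. Proof of Proposition 4

A linear link with $M=e_0$ leads from $R_0$ to a register of width $t$ with content $e_0$. We append $L$ stages. For every $j$, stage $i$ will lead validly from $e_j$ to $e_{j'}$. Here $j'=\pi_i(j)$ if $i<L$, and $j'=\pi_L(j)\bmod2$ if $i=L$.

*The circuit.* Alice encodes her table $(X_{ij})_j$ as a matrix $T_1$, using Proposition 2. Bob encodes $(Y_{ij})_j$ as $T_2$. From the supports of their $j$-th rows, a fixed circuit computes $S_te_{j'}$. It evaluates $\Phi$ twice, then $\log t$ inner products, then $t$ parities.

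This circuit has size $\sigma=\tilde O(t)$, counting inputs, and polylogarithmic depth. Let $W$ be the least power of two with $W\ge\max(2w',4\sigma)$.

*Reading a row.* Form the $t\times2W$ matrix
$$T=[\,T_1,\ T_2,\ S_t,\dots,S_t,\ 0\,].$$
It contains $(W-2w)/t\ge1$ copies of $S_t$ and $W+2w-2w'\ge1$ zero columns. Then $TT^\top=WI$. The linear link $M=T^\top$ leads from $e_j$ to $x=T^\top e_j$. It is valid because $Tx=We_j$.

*Discarding the signs.* Let $l_1$ be a column in a copy of $S_t$, and let $l_0$ be a zero column. Use the support link
$$M=2I-\mathbf 1(e_{l_0}+e_{l_1})^\top,\qquad y=2|x|-\mathbf 1.$$
We have $M\mathbf 1=0$ and $M|x|=y$. Exactly half of the entries of $x$ are nonzero, so $\mathbf 1^\top y=0$. Hence $M^\top y=2y$, and the link is valid.

At least $W$ coordinates of $y$ lie outside the columns of $T_1$ and $T_2$. They depend neither on $j$ nor on the instance. A fixed signed permutation, used as a linear link, therefore leads to $(\mathbf 1_W,a)$, where $a$ contains both supports.

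*Computing the next address.* We evaluate the circuit by layers on these $W$ wires. Give each gate two private wires. For each level of the circuit, copy the operands to the private wires by repeated doubling, which takes $O(\log\sigma)$ layers. Then evaluate the gates in place. At the end, $\log(W/t)$ further layers fill all wires with copies of the $t$ outputs.

By Proposition 3, we reach a register whose content $a'$ consists of $W/t$ copies of $S_te_{j'}$, in a fixed order. With its columns in that order, $M=[S_t,\dots,S_t]$ satisfies
$$Ma'=We_{j'},\qquad M^\top e_{j'}=a'.$$
This linear link completes the stage.

Each stage has polylogarithmically many registers, of width $\tilde O(t)$. Its widths, support sizes and link constants do not depend on the instance. Only $T_1$ depends on Alice's input, and only $T_2$ depends on Bob's. Alice takes the edges specified by the matrices $T_1$, and Bob takes all other edges.

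*The answer.* The last stage ends with content $e_z$. Append two registers $R,R'$ of width $n'=\lfloor n/80\rfloor$. Link the last stage to $R$ by the linear link $M=e_0e_1^\top$. This is valid when $R$ has content $ze_0$. Link $R$ to $R'$ by the linear link with $M_{l,l}=M_{l,l+1}=1$ and all other entries zero.

For a suitable $\ell=\log^{O(1)}n$, the graph has at most $Lt\ell+36n'\le n$ nodes. Pad it with isolated nodes, which form one additional class.

If $z=0$, all links are valid when $R$ and $R'$ have content zero. Proposition 1(b) gives the first assertion, again for suitable $\ell$.

If $z=1$, Proposition 1(a) shows that the nine copies of $(0,+)$ in $R$ form a visible set. The nonzero entries of the last link arrange the $2n'$ coordinates of $R$ and $R'$ in a path, starting at coordinate $0$ of $R$.

Suppose the copies of the positive vertex at some coordinate of this path form a visible set. In the other of the two registers, the nodes with six neighbors in this set are exactly the copies of the positive vertices at the adjacent coordinates. Removing the preceding coordinate leaves the next one. By induction we obtain $2n'$ disjoint visible sets. Together with the hubs, they give at least $n/40$ classes.

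Finally, a copy of $(0,+)$ and a copy of $(0,-)$ in $R$ share a class exactly when $z=0$. ∎

### 7.5. Proof of Theorem 1: lower bound

We first consider direct queries to the maps $\pi_i$. We take them to be permutations, so that distinct paths never merge.

**Lemma 1.** *Let $t$ be even, and let $\pi_1,\dots,\pi_L$ be independent uniform permutations of $\{0,\dots,t-1\}$. An algorithm that queries at most $Q$ values $\pi_i(j)$, in at most $r$ adaptive batches, finds $z$ with probability at most*
$$\frac59+\frac{r+12Q/t}{L}.$$

*Proof.* We may fix the algorithm's random bits. View $\pi_i$ as a matching of arcs from column $i-1$ to column $i$. The *main path* starts at node $0$ of column $0$. Its first unknown arc is the *frontier*.

We give the algorithm extra information in each batch. Any matching in which more than $t/10$ arcs have been queried is revealed completely. At most $10Q$ arcs are queried or revealed in this way. We also reveal the arc that was the frontier at the start of the batch. This arc lies in an earlier matching than all later frontiers.

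Suppose that a batch starts with the frontier in matching $i$. Let $J$ be the set of nodes in column $i$ with no known incoming arc at that time. Then $|J|\ge0.9t$, and the head of the frontier is uniform on $J$.

First expose this batch's answers and extra information for the matchings after $i$. These are independent of the head of the frontier. For every $u\in J$, *charge* the arcs of the maximal known path starting at $u$. These paths are disjoint. The known initial segment of the main path therefore grows, in expectation, by at most
$$1+\frac{\text{number of arcs charged in this batch}}{0.9t}.$$

No arc is charged twice. Indeed, suppose an arc is charged when the frontier is in matching $i$, and again when it is in matching $i'>i$. After the first charge, the unique path leading to this arc is known from column $i$ onwards. Its node in column $i'$ then has a known incoming arc, which rules out the second charge.

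Charged arcs lie beyond the frontier, so there are at most $10Q$ of them. The expected final length of the known segment is thus at most $r+12Q/t$. By Markov's inequality, the whole main path is known with probability at most $(r+12Q/t)/L$.

If it is not wholly known, condition additionally on all permutations after the frontier. The endpoint of the main path is then uniform on at least $0.9t$ nodes. Either parity has probability at most $(t/2)/(0.9t)=5/9$. ∎

We use the following case of the randomized lifting theorem in [14, Section 5], which preserves the number of rounds.

**Lifting theorem [14].** *There is an absolute constant $c$ with the following property. Let $N\ge2$ and $t\ge c\log N$. Suppose Alice and Bob each hold $N$ vectors in $\mathbb F_2^t$ and run a public-coin protocol with $r$ messages and $C\le2tN$ bits. Then there is a randomized algorithm that queries at most $c(C/t+1)$ bits of a string $\zeta\in\mathbb F_2^N$, in at most $r$ batches, and outputs a transcript. For every $\zeta$, its output is within total variation distance $(1+C)2^{-t/c}$ of the protocol's transcript on a uniform input whose $N$ inner products equal $\zeta$.*

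**Lemma 2.** *Let $t$ be a sufficiently large power of two, and let $L\le2^{\sqrt t}$. Suppose a protocol solves $\mathrm{Chase}(L,t)$ with $r$ messages and $C$ bits.*

*(a) If $L\ge50(r+1)$, then $C=\Omega(Lt^2)$.*

*(b) If $L$ is sufficiently large, then $C=\Omega(Lt)$, whatever the value of $r$.*

*Proof.* Append the answer as one more message, and count its bit in $C$. Put $N=Lt\log t$. We may assume $C\le2tN$, since otherwise both bounds hold. For large $t$, we have $t\ge c\log N$ and $(1+C)2^{-t/c}\le1/15$.

The lifting theorem gives a query algorithm with success probability at least $3/5$ and at most $Q=c(C/t+1)$ queries. After discarding empty batches, it uses at most $\min(r+1,Q)$ batches. A query to $\pi_i(j)$ answers a query to any of its bits. Lemma 1 therefore yields
$$\min(r+1,Q)+12Q/t\ge L/23.$$
In case (a) this gives $Q=\Omega(Lt)$. In every case it gives $Q=\Omega(L)$. The bounds on $C$ follow. ∎

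To prove the lower bound, take $\ell$ from Proposition 4. Since $L\ell\le n/(2t)<n/40$, each of the three decision tasks determines $z$ on the graphs constructed there. Let $t_0$ be the least power of two with $t_0\ge\log^2n$.

If $50(r+1)t_0\ell\le n/2$, put $L=50(r+1)$. Let $t$ be the largest power of two with $Lt\ell\le n/2$. Then $t\ge t_0$, so $L\le2^{\sqrt t}$, and Lemma 2(a) gives
$$C=\Omega(Lt^2)=\Omega\!\left(\frac{n^2}{r\ell^2}\right).$$

Otherwise $r=\tilde\Omega(n)$. Put $t=t_0$ and $L=\lfloor n/(2t\ell)\rfloor$. Lemma 2(b) gives $C=\tilde\Omega(n)=\tilde\Omega(n^2/r)$. ∎

### 7.6. Proof of Theorem 1: upper bound

Consider an ideal run that uses the true partitions $\mathcal C_h$ and the true vectors $y_h=Ax_h$. It is independent of the matrices $B_e$. We show that Algorithm 1 follows this run with probability $1-O(1/n)$.

*The vector $y_h$ gives the next partition.* Class sizes are invertible modulo $P$. Subtracting class averages therefore gives
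$$U_h=U_{h-1}\oplus(U_h\cap U_{h-1}^\perp).$$
Let $u,v$ share a class of $\mathcal C_h$. The functional $x\mapsto(Ax)_u-(Ax)_v$ vanishes on $U_{h-1}$, because $AU_{h-1}\subseteq U_h$. As $P>n$, it vanishes on $U_h$ exactly when $u,v$ share a class of $\mathcal C_{h+1}$. If they do not, it vanishes at $x_h$ with probability $1/P$. Each pair is separated in at most one step, so the total error probability is at most $n^2/P$.

*The vector $y_h$ has a short description.* In step $h$, choose a largest part of each class, and call all nodes outside these parts *moved*. Let $m_h$ be their number. The class of a moved node shrinks by at least half, so $\sum_hm_h\le n\log n$.

Put $s_h=m_{h-2}+m_{h-1}+m_h$ for $h\ge2$, and $s_0=s_1=n$. Then $\sum_hs_h=O(n\log n)$.

For $u\in U_{h-2}$, symmetry of $A$ gives $u^\top y_h=(Au)^\top x_h=0$. Moreover, $y_h\in U_{h+1}$. Within a class of $\mathcal C_{h-2}$, all nodes not moved in steps $h-2,h-1,h$ share a class of $\mathcal C_{h+1}$. Hence $y_h\in\mathcal Y_h(e)$ whenever $e\ge\min(s_h,n)$.

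*Decoding is correct.* Since $U_{h-2}\cap U_{h-2}^\perp=0$, a vector of $\mathcal Y_h(e)$ is determined by its sparse part. Thus $|\mathcal Y_h(e)|\le(nP)^e\le P^{2e}$. A fixed $y\ne y_h$ satisfies $B_ey=B_ey_h$ with probability $P^{-2e-1}$. A union bound over all candidates, at most $n$ steps and $O(\log n)$ values of $e$ gives error probability $O(n\log n/P)$.

*Cost.* The first message has $O(mn\log n)$ bits. A step needs further messages only if $\min(s_h,n)>m$, which happens $O(n\log n/m)$ times. Such a step uses $O(\log n)$ messages and $O(s_h\log n)$ bits from Alice. Bob reports refinements by listing the moved nodes with their steps and new labels. This costs $O(n\log^2n)$ bits overall.

Choose $m=\lceil c'n\log^2n/r\rceil$ for a sufficiently large constant $c'$. If $m\ge n$, only the first message is sent. In every case there are at most $r$ messages and $O(n^2\log^3n/r)$ bits. A run that would exceed these limits is aborted, which can happen only in the error events already counted. ∎

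### 7.7. Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Present Alice's edges before Bob's. The observers simulate a $p$-pass algorithm with $s$ bits of memory by sending its state $2p-1$ times. Theorem 1 gives $ps=\tilde\Omega(n^2/p)$. For $p\le\sqrt n$, its proof uses $L=100p$. By Proposition 4, the hard graphs have either $\tilde O(p)$ or at least $n/40$ classes.

*Theorem 2(b).* One pass with $O(n\log n)$ bits computes $Ax$ modulo $P$ for a random $x\in U_h$. As in Section 7.6, this performs one WL step with high probability. After at most $k$ passes, the partition is stable or has more than $k$ classes.

Conversely, fix a memory bound $n\log^an$, and suppose $p\le k/\log^{a'}n$. If $a'$ is large enough, the two cases in (a) have at most $k$ and more than $k$ classes, respectively. Since $k\le\sqrt n$, the bound $\tilde\Omega(n^2/p^2)$ then exceeds $n\log^an$. ∎

*Corollary 1.* A node belongs to the lexicographically first maximal independent set exactly when none of its earlier neighbors does. The set therefore evaluates any topologically ordered circuit of NOR gates, with one node per gate and unbounded fan-in.

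Represent the current address by $t$ gates, exactly one of which is true. For each bit position of Alice's rows, add a gate whose inputs are the addresses $j$ for which $X_{ij}$ has a zero in that position. This gate outputs the corresponding bit of the selected row. Do the same for Bob. Another $O(t\log t)$ gates compute the next address.

Thus $\mathrm{Chase}(L,t)$ embeds into a graph with $O(Lt\log t)$ nodes. Lemma 2(a), with $L=100p$ and $t=\Theta(n/(p\log n))$, gives the lower bound.

For the upper bound, divide the nodes into $p$ consecutive blocks of nearly equal size. In pass $i$, store the subgraph induced by block $i$, and mark its nodes that have a previously selected neighbor. Then run the greedy selection within that block. This uses $O(n^2/p^2+n)$ bits. ∎
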